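# The Limits of Length-Independent Privacy in Retrieval-Augmented Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much disagreement between document groups a private generator can tolerate if its guarantees must not depend on answer length. Suppose that $m$ groups assign every answer log-probabilities within $\gamma$ of each other, and that each group alone is almost always correct. The analysis of PD-RAG (Bao et al., 2026) allows $\gamma<\varepsilon+\log m$. We prove that once $\gamma>\varepsilon(m-1)$, every $(\varepsilon,\delta)$-differentially private mechanism has instances with long answers on which it is correct with probability at most $2m^2\delta+o(1)$. On these instances, each group errs with probability exponentially small in the length. Conversely, for $\delta\le 1/m$, a privacy test with retries tolerates $\gamma=\varepsilon(m-1)/2-\log(1/\delta)-1$. We also consider mechanisms that examine $R$ answers in expectation. For fixed $\varepsilon$, large $m$ and $e^{-\varepsilon m/8}\le\delta\le 1/(7m^2)$, their largest tolerable disagreement is $\Theta(\min\{m,\log(mR)\})$. In this regime, PD-RAG's logarithmic tolerance can be improved exponentially, but only with exponentially many candidates.

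## 1 Introduction

Private retrieval-augmented generation (RAG) splits the retrieved documents into $m$ groups and combines the answer distributions that they induce. Token-level methods [2, 11] spend privacy budget as tokens are released. PD-RAG [3] instead draws a whole answer from one group and releases it if enough other groups give it a similar likelihood. Its budget does not involve the answer length.

The budget does involve the allowed disagreement. If similar log-likelihoods may differ by $\gamma$, a released answer costs
$$\varepsilon=\log\beta+\log(1+e^\gamma/t),$$
where $\beta>1$ is a noise parameter and $t$ is smaller than the count threshold [3, Theorem 1]. With a threshold of at most $m$, this allows only $\gamma<\varepsilon+\log m$.

One might hope that a better mechanism could handle any fixed $\gamma$. Bounded disagreement would then cause only a bounded loss of reliability, however long the answer. We show that this is false. Beyond a threshold, bounded disagreement causes a loss that is exponential in the length.

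Our contributions:

- **A limit for all mechanisms (Theorem 2).** If $\gamma>\varepsilon(m-1)$, then on long answers no private mechanism guarantees a correct answer with probability above $2m^2\delta+o(1)$. This holds even when every group is correct with probability $1-e^{-\Omega(n)}$ on answers of length $n$.
- **A nearly matching test (Theorem 1).** When $\delta\le1/m$ and $\log(1/\delta)=o(\varepsilon m)$, a clipping test with retries tolerates $(1/2-o(1))\varepsilon m$. For $\delta\le\frac12e^{-\varepsilon(m-1)}$, a single attempt matches Theorem 2 within a factor $2m^2$ at every $\gamma>0$ (Proposition 1).
- **A limit for mechanisms that examine few answers (Theorem 3).** For $\delta\le1/(7m^2)$, examining $R$ answers allows only $\gamma=O(\log(mR)+\varepsilon)$, even with all next-token probabilities. This covers token-level decoders and PD-RAG with a bounded number of retries.

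## 2 Background and Related Work

**Differential Privacy.** We use the standard notion [7] with substitution of one record.

**Definition 1.** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(P)\in S]\le e^\varepsilon\Pr[\mathcal M(P')\in S]+\delta$ for all neighboring inputs $P,P'$ and all output sets $S$.*

**Plausible Deniability and Consensus.** Privacy tests originate with Bindschaedler et al. [4], and Bao et al. [3] apply them to RAG. Vyas et al. [19] and Kalai et al. [10] use rejection sampling to release answers on which several models agree. Their guarantees are not DP, but our notion of correctness follows their use of an unknown set of bad outputs.

**Existing Upper Bounds.** Correlated sampling aggregates $O(\log(1/\delta)/\varepsilon)$ distributions privately when they are close in total variation [1, 9]. Distributions with log-ratio $\gamma$ can be at distance $1-O(e^{-\gamma})$, so these results do not cover large $\gamma$. The exponential mechanism [13] suggests the scale $\gamma\approx\varepsilon m$, although its direct analysis gives privacy only among inputs that satisfy the similarity condition.

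Our test is private on all inputs. It combines an envelope in the style of smooth sensitivity [14] with the random stopping of Liu and Talwar [12]. Its treatment of $\delta$ resembles optimal partition selection [6].

**Existing Lower Bounds.** Fingerprinting [5] gives lower bounds for selection [17] and sampling [16]. In those selection bounds, the forced error is at most the range of one user's scores. Peter et al. [15] force errors much larger than the users' disagreement for Euclidean averaging, with a square-root dependence on dimension.

The closest technique is that of Stemmer and Tsfadia [18], who prove a learning lower bound using a random chain of sets and erasing the records of one level. We also erase levels of a random chain. In our construction, each group holds every $m$-th level of an arbitrarily long chain, which keeps all likelihood ratios bounded while the loss grows without bound. The score in Theorem 3 is a fingerprinting score in the sense of [5]. We know of no earlier lower bound for private generation under a uniform bound on likelihood ratios.

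## 3 Plausible Deniability under Large Disagreement

### 3.1 Setup and Problem Statement

**Groups.** Answers lie in $\Omega=\{0,1\}^n$. A *profile* $P=(p_1,\dots,p_m)$, with $m\ge2$, lists the answer distributions of the groups. Neighboring profiles differ in one entry. With one document per group, as in the main ChatDoctor configuration of [3], this is document substitution.

A mechanism outputs an answer or $\perp$, and must be private on **all** profiles. Logarithms are natural unless marked, and $z_+=\max\{z,0\}$.

**Definition 2** (Instance). *A $(\gamma,\eta)$-instance is a profile $P$ together with a set $Y\subseteq\Omega$ of correct answers, such that*
$$p_i(y)\le e^\gamma p_j(y)\quad\text{and}\quad p_i(Y)\ge1-\eta\qquad\text{for all }i,j,y.$$
*The mechanism is not given $Y$. It succeeds if its output lies in $Y$.*

The first condition is the $\alpha$-similarity of [3], with $\alpha=e^\gamma$, imposed on every answer. Assuming this much agreement only strengthens a lower bound.

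**Model access.** A query is a prefix $u$. The reply is the next-token distribution $p_i(\cdot\mid u)$ of every group, taken to be uniform if $p_i(u)=0$.

The *width* of a run is the number of queried prefixes that no other queried prefix extends. A mechanism has width $R$ if its expected width is at most $R$ on every profile. A token-level decoder has width 1, and each attempt of PD-RAG adds at most 1. We write $R=\infty$ for unrestricted access.

**Definition 3** (Tolerance). *Fix $m,\varepsilon,\delta$. Call $\gamma\ge0$ tolerable at width $R$ if there is an $\eta>0$ with the following property. For every $n$, some $(\varepsilon,\delta)$-DP mechanism of width $R$ succeeds with probability at least $1/3$ on every $(\gamma,\eta)$-instance of length $n$. Let $\gamma^*(R)$ be the supremum of the tolerable values, or $0$ if there are none.*

This requirement is weak. The groups may be assumed as reliable as we like, provided that $\eta$ does not depend on $n$.

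### 3.2 Privacy Testing by Clipping

Fix $a>0$ and $C\ge1$. For a likelihood vector $x\in[0,\infty)^m$ with mean $\bar x$, define
$$g(x)=\max_{\emptyset\ne S\subseteq[m]}e^{-a(m-|S|)}\min_{i\in S}x_i,\qquad f(x)=\max\Big\{g(x),\ \frac1m\sum_i\min\{x_i,Cg(x)\}\Big\}.$$
The function $g$ is a minimum that may ignore groups, at a cost of $e^{-a}$ for each. The function $f$ clips every likelihood at $Cg(x)$. Both can be computed by sorting.

### 3.3 The Algorithm

**Algorithm 1** (parameters $a,C,R$). Repeat the following steps.

1. With probability $1/(R+1)$, return $\perp$.
2. Choose a group $i$ uniformly and draw $y\sim p_i$.
3. Compute $x=(p_1(y),\dots,p_m(y))$. With probability $f(x)/\bar x$, return $y$.

Only the returned value is released. As in [3], $\perp$ can be replaced by a data-independent answer.

### 3.4 Privacy Analysis

**Theorem 1** (Clipping Test). *Let $a>0$ and $C,R\ge1$, and suppose that $\delta:=RCe^{-a(m-1)}\le1/m$. Then Algorithm 1 has width $R$ and is $(\varepsilon,\delta)$-DP for*
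$$\varepsilon=2a+2\log(1+C/m).$$
*On every $(\gamma,\eta)$-instance, it fails with probability at most*
$$\frac{1+R\eta}{1+R\min\{1,Ce^{-\gamma}\}}.$$

The factor two in $\varepsilon$ comes from retrying. It disappears if one attempt suffices.

**Proposition 1** (One Attempt). *If $\delta\le\frac12e^{-\varepsilon(m-1)}$, some $(\varepsilon,\delta)$-DP mechanism of width 1 succeeds on every $(\gamma,\eta)$-instance with probability at least $(1-\eta)\,\delta\,e^{(\varepsilon(m-1)-\gamma)_+}$.*

Both results hold for any finite answer set. They are proved in Appendix A.

## 4 Lower Bounds

### 4.1 Main Result: A Limit for All Mechanisms

**Theorem 2** (Collapse). *Fix $m\ge2$, $\varepsilon,\gamma>0$ and $\delta\ge0$. Put $h=\gamma/(m-1)$ and fix $0<b<h$. There is a sequence $\eta_n=2^{-(h/b-1-o(1))n}$ such that, for all large $n$, every $(\varepsilon,\delta)$-DP mechanism has a $(\gamma,\eta_n)$-instance on which it succeeds with probability at most*
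$$2m\delta\sum_{d=0}^{m-1}e^{(\varepsilon-b)d}+e^{\varepsilon m-b\sqrt n}.\tag{1}$$
*Each group in this instance is described by a document of $\mathrm{poly}(n)$ bits. One fixed model computes next-token probabilities from the document with $\mathrm{poly}(n)$ arithmetic operations.*

Letting $b$ approach $h$ shows that the success probability guaranteed at all lengths is at most
$$2m^2\delta\,e^{(\varepsilon(m-1)-\gamma)_+},\tag{2}$$
however small the constant $\eta$ is. Proposition 1 matches (2) up to the factor $2m^2$ as $\eta\to0$. In its range, each unit of disagreement therefore cancels one unit of the total budget $\varepsilon(m-1)$.

If $\gamma>\varepsilon(m-1)$, we can take $b>\varepsilon$, and (1) becomes $O(m\delta/(1-e^{\varepsilon-b}))+o(1)$. For comparison, releasing an untested sample from a random group with probability $m\delta\le1$ is already $(0,\delta)$-DP.

**The construction.** Answers are arranged along a hidden increasing chain of sets, and all but the top of the chain is correct. One step up the chain has three effects:

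- It multiplies the number of answers by about $e^b$.
- It lowers their log-likelihood by $h$, on average over the groups.
- It is visible to only one group.

Since $h>b$, ordinary sampling stays near the bottom. A private mechanism can favor one side of a step by only $e^\varepsilon$, so for $b>\varepsilon$ it is pushed to the top. Appendix B gives the proof.

**Small per-token disagreement does not help.** Fix $\sigma\in(0,1/2)$. The coding theorem for the binary symmetric channel [8] encodes $n$ bits into $O_\sigma(n)$ bits so that every message is decoded with error $e^{-\Omega_\sigma(n)}$ after each bit is flipped independently with probability $1/2-\sigma$.

Replace each $p_i$ by the law of the noisy codeword of a sample, and call an answer correct if it decodes into $Y$. This preserves similarity and exponentially small error, and puts every next-token probability in $[1/2-\sigma,1/2+\sigma]$. Decoding is post-processing, so the bound (1) still applies.

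### 4.2 Mechanisms of Bounded Width

At its largest tolerance, Algorithm 1 has exponential width. This cannot be avoided.

**Theorem 3** (Bounded Width). *Fix $m\ge2$, $R\ge1$, $\varepsilon>0$, $\delta\ge0$ and*
$$\gamma\ge3\log R+10\log m+6\varepsilon+30.$$
*There is a $c>0$ such that, for all large $n$, every $(\varepsilon,\delta)$-DP mechanism of width $R$ has a $(\gamma,e^{-cn})$-instance on which it succeeds with probability at most $m\delta+1/10$.*

The proof repeats the chain construction in many rounds. After each round, the likelihoods are equalized by diverting surplus probability to secret keys. A mechanism of small width cannot output a key without exposing its owner, and otherwise it accumulates a fingerprint of some group.

Theorem 3 takes $n$ large compared with $R$. The next statement also covers widths that grow with $n$.

**Proposition 2** (Number of Candidates). *Let $R\ge1$ and let $L$ be a positive integer. Suppose that $\gamma\ge\log(RL)+2\log m+2\varepsilon+9$ and $n\ge2\gamma L$. Then every $(\varepsilon,\delta)$-DP mechanism of width $R$ has a $(\gamma,2^{-L})$-instance on which it succeeds with probability at most $m\delta+1/10$.*

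Algorithm 1 with $C=1$ and $R=e^\gamma$ succeeds with probability at least $1/3$ when $\eta\le e^{-\gamma}/3$. For $m\delta\le1/5$, Proposition 2 with $L=\lceil2\gamma\rceil+2$ shows that this width is optimal up to a factor $O((\gamma+1)m^2e^{2\varepsilon})$. Both lower bounds are proved in Appendix C.

### 4.3 The Privacy–Disagreement–Computation Tradeoff

**Corollary 1.** *Let $0<\delta\le1/(7m^2)$.*

*(a) For all $\varepsilon>0$,*
$$\frac{\varepsilon(m-1)}2-\log\frac1\delta-1\ \le\ \gamma^*(\infty)\ \le\ \Big(\varepsilon(m-1)-\log\frac1{6m^2\delta}\Big)_+.$$

*(b) Fix $\varepsilon$, let $m$ be sufficiently large, and suppose that $\delta\ge e^{-\varepsilon m/8}$. Then $\gamma^*(R)=\Theta(\min\{m,\log(mR)\})$ for all $R\ge1$, with constants depending only on $\varepsilon$.*

*(c) In the setting of (b), fix $\gamma\ge2\varepsilon m$. For large $n$, the least value of $\log(1/\eta)$ at which an unrestricted mechanism can guarantee success $1/3$ is $\Theta(\gamma n/(\varepsilon m))$.*

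Part (c) is attained by raising the temperature of the whole answer distribution before testing. The proof is in Appendix D.

## 5 Conclusion

Length-independent private generation is possible only up to a threshold of disagreement. In the regime of Corollary 1(b), the threshold has order $\varepsilon m$ for unrestricted mechanisms and order $\log m$ for mechanisms that examine $\mathrm{poly}(m)$ answers. The logarithmic tolerance of PD-RAG is therefore of the right order among inexpensive mechanisms.

**Limitations and future work.** A factor of two remains in the leading term of Corollary 1(a), and the constants in Theorem 3 are not optimized. The lower bounds use synthetic worst-case instances and do not predict performance on a particular corpus. They concern privacy for the replacement of one group. Mechanisms that regroup documents into overlapping contexts of several documents require a separate analysis.

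## A Privacy Analysis of the Clipping Test

**Lemma 1.** *Suppose that $e^{a(m-1)}\ge m$, and let $x,x'$ differ only in coordinate $j$. Then:*

1. *$\min_ix_i\le g(x)\le f(x)\le\min\{\bar x,Cg(x)\}$.*
2. *$g(x)\le\max\{e^ag(x'),\,e^{-a(m-1)}x_j\}$.*
3. *$f(x)\le e^a(1+C/m)f(x')+Ce^{-a(m-1)}x_j$.*
4. *If $\max_ix_i\le e^\gamma\min_ix_i$, then $f(x)\ge\min\{1,Ce^{-\gamma}\}\,\bar x$.*

*Proof.* (1) The inequality $e^{-a(m-k)}\le k/m$ holds at $k=1$ and $k=m$, and hence between them by convexity. Since $\frac{|S|}m\min_{i\in S}x_i\le\bar x$, we get $g(x)\le\bar x$. The other inequalities follow directly from the definitions.

(2) Let $S$ attain $g(x)$. If $S=\{j\}$, then $g(x)=e^{-a(m-1)}x_j$. Otherwise $S\setminus\{j\}$ is nonempty and shows that $g(x')\ge e^{-a}g(x)$.

(3) Suppose that $g(x)\le e^ag(x')$. Each clipped term with $i\ne j$ is then at most $e^a$ times its counterpart for $x'$. The term $j$ is at most $Ce^af(x')$. Hence $f(x)\le e^a(1+C/m)f(x')$. In the remaining case, (1) and (2) give $f(x)\le Ce^{-a(m-1)}x_j$.

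(4) We have $Cg(x)\ge Ce^{-\gamma}x_i$ for every $i$. ∎

### A.1 Proof of Theorem 1

The assumption $\delta\le1/m$ implies $e^{a(m-1)}\ge m$, so Lemma 1 applies and step 3 uses a valid probability. The expected number of attempts is at most $R$, and each attempt queries the prefixes of one answer.

Let $F(y)=f(p_1(y),\dots,p_m(y))$ and $A=F(\Omega)$. One attempt releases $y$ with probability $F(y)$. Summing over the iterations, the output law is
$$q(S)=\frac{\mathbf 1[\perp\in S]+R\,F(S\cap\Omega)}{1+RA}.$$

Put $\varepsilon_0=a+\log(1+C/m)$, and use primes for a neighboring profile. Summing Lemma 1(3) over $y$ gives $RF(S)\le e^{\varepsilon_0}RF'(S)+\delta$ for every $S\subseteq\Omega$, and likewise with the profiles exchanged. Since $\delta\le1/m\le e^{\varepsilon_0}-1$, we have
$$1+RA'\le e^{\varepsilon_0}(1+RA).$$
Applying these bounds to the numerator and denominator yields $q(S)\le e^{2\varepsilon_0}q'(S)+\delta$.

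On a $(\gamma,\eta)$-instance, Lemma 1(1) gives $F(\Omega\setminus Y)\le\eta$, and Lemma 1(4) gives $A\ge\min\{1,Ce^{-\gamma}\}$. The failure bound follows. ∎

### A.2 Proof of Proposition 1

Suppose first that $\gamma\ge\varepsilon(m-1)$ or $e^{\varepsilon(m-1)}<m$. Release a sample from a random group with probability $\min\{1,m\delta\}$. This is $(0,\delta)$-DP and gives the stated bound.

Otherwise, take $a=\varepsilon$ and $c=\delta e^{\varepsilon(m-1)}\le1/2$. Make one attempt and accept it with probability $c\,g(x)/\bar x$. By Lemma 1(2), the privacy inequality holds for all $S\subseteq\Omega$.

For a set $S$ containing $\perp$, let $z,z'\le1/2$ be the probabilities of its complement under the two profiles. Since $z'\le e^\varepsilon z+\delta$,
$$1-z\le1-e^{-\varepsilon}z'+\delta\le e^\varepsilon(1-z')+\delta.$$
The last step uses $z'\le1/2$ and $e^\varepsilon+e^{-\varepsilon}\ge2$.

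Finally, $g(x)\ge e^{-\gamma}x_1$ on a $(\gamma,\eta)$-instance. The success probability is thus at least $ce^{-\gamma}(1-\eta)$. ∎

## B Proof of Theorem 2

### B.1 Setup: Profiles from Chains

Index the groups by $\mathbb Z_m$. All congruences are modulo $m$. Let $U$ be a finite set and let $h>0$. For each $r\in\mathbb Z_m$, take a chain of nonempty sets
$$W_{r,0}\subseteq W_{r,1}\subseteq\cdots,\qquad |W_{r,l}|=N_l,\qquad W_{r,l}=U\ \text{ for }l\ge H.$$
Put $W_{r,-1}=\emptyset$, $N_{-1}=0$ and $Z=\sum_{l\ge0}N_le^{-hl}$. The *level* of $(r,u)\in\mathbb Z_m\times U$ is the least $k$ with $u\in W_{r,k}$.

Group $i$ draws $l\ge0$ with probability $N_le^{-hl}/Z$ and sets $r\equiv i-l$. It then outputs $(r,u)$ with $u$ uniform in $W_{r,l}$.

**Lemma 2.** *The resulting distributions $p_i$ have the following properties.*

1. *$p_i$ depends only on the sets $W_{r,l}$ with $r+l\equiv i$.*
2. *If $(r,u)$ has level $k$ and $d_i=(i-r-k)\bmod m\in\{0,\dots,m-1\}$, then*
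$$p_i(r,u)=\frac{e^{-h(k+d_i)}}{Z(1-e^{-hm})}.$$
*In particular, all likelihood ratios are at most $e^{h(m-1)}$.*
3. *The level of a sample is at least $k$ with probability at most $\sum_{l\ge k}N_le^{-hl}/N_0$.*

*Proof.* The first claim holds by definition. The draws of $l$ that can produce $(r,u)$ are $k+d_i,\ k+d_i+m,\dots$, and each contributes $e^{-hl}/Z$. This gives the second claim. For the third, the level of a sample is at most the drawn $l$, and $Z\ge N_0$. ∎

### B.2 The Hard Instance

Let $\nu=n-\lceil\log_2m\rceil$ and $U=\mathbb F_2^\nu$. Encode $r$ in the first $\lceil\log_2m\rceil$ bits of the answer, giving unused codes probability zero. Put
$$H=\Big\lceil\frac{\nu\log2}b\Big\rceil,\qquad N_l=2^{\min\{\lfloor bl/\log2\rfloor,\ \nu\}}.$$
Then $N_0=1$ and $N_l\le e^{bl}$ for all $l$. Moreover, $N_l>e^{bl}/2$ for $l<H$.

Independently for each $r$, choose a uniformly random chain of affine subspaces with these sizes. Let $Y$ consist of the answers of level at most
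$$H'=H-m-\lceil\sqrt n\rceil.$$
By Lemma 2, the likelihood ratios are at most $e^\gamma$, and each group errs with probability at most
$$\eta_n:=\sum_{l>H'}e^{-(h-b)l}=2^{-(h/b-1-o(1))n}.$$

Document $i$ lists, in a canonical form, the $H$ subspaces $W_{r,l}$ with $l<H$ and $r+l\equiv i$. Gaussian elimination counts the points of each subspace that extend a given prefix. The terms with $l\ge H$ form geometric series. Prefix probabilities, and hence next-token probabilities, can therefore be computed with $\mathrm{poly}(n)$ operations.

### B.3 What the Remaining Groups Know

Let $Y_j$ consist of the correct answers $(r,u)$ whose level $k$ satisfies $r+k\equiv j$. These sets partition $Y$.

For $0\le d<m$, let $\mathcal F_{j,d}$ be generated by the sets $W_{r,l}$ for which $r+l$ is not congruent to any of $j,\dots,j+d-1$. We call these sets *known*.

**Lemma 3.** *For every fixed answer $y$, we have $\Pr[y\in Y_j\mid\mathcal F_{j,d}]\le2e^{-bd}$.*

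*Proof.* Write $y=(r,u)$ and drop the index $r$. Consider the integers $0\le k\le H'$ with $r+k\equiv j$. Since $d<m$, both $W_{k-1}$ and $W_{k+d}$ are known, and the shells
$$S_k=W_{k+d}\setminus W_{k-1}$$
are pairwise disjoint. If $u$ lies in no shell, then $y\notin Y_j$. If $u\in S_k$, then $y\in Y_j$ exactly when $u\in W_k$.

The conditional law of the chain is invariant under affine bijections that preserve every known member. We claim that these maps act transitively on $S_k$.

For $k=0$, translations by differences of points of $W_d$ suffice. For $k\ge1$, place the origin in $W_{k-1}$ and take $u,u'\in S_k$. Extend a basis of $W_{k-1}$ to a basis of $W_{k+d}$ in two ways, with next vector $u$ in the first and $u'$ in the second. Complete both bases by the same vectors, chosen along the larger known subspaces. The resulting change of basis sends $u$ to $u'$ and preserves every known member.

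All points of $S_k$ are therefore equally likely to lie in $W_k$. The conditional probability is
$$\frac{N_k-N_{k-1}}{N_{k+d}-N_{k-1}}\le\frac{N_k}{N_{k+d}}\le2e^{-bd},$$
where we used $k+d<H$. ∎

### B.4 Erasing the Groups

Let $q$ be the output law of the mechanism on the random profile. For $0\le d\le m$, let $q_{j,d}$ be its output law after groups $j,\dots,j+d-1$ are replaced by the uniform distribution. The law $q_\emptyset=q_{j,m}$ depends neither on $j$ nor on the chains.

For $d<m$, define
$$\Delta_{j,d}(y)=\big(q_{j,d}(y)-e^\varepsilon q_{j,d+1}(y)\big)_+.$$
By privacy, $\sum_y\Delta_{j,d}(y)\le\delta$. By Lemma 2(1), $\Delta_{j,d}$ is $\mathcal F_{j,d}$-measurable. Lemma 3 then gives
$$\mathbb E\,\Delta_{j,d}(Y_j)\le2\delta e^{-bd}.$$

Iterating $q_{j,d}\le\Delta_{j,d}+e^\varepsilon q_{j,d+1}$ yields, pointwise,
$$q\le\sum_{d=0}^{m-1}e^{\varepsilon d}\Delta_{j,d}+e^{\varepsilon m}q_\emptyset.$$
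Apply this inequality on $Y_j$, take expectations, and sum over $j$:
$$\mathbb E\,q(Y)\le2m\delta\sum_{d=0}^{m-1}e^{(\varepsilon-b)d}+e^{\varepsilon m}\,\mathbb E\,q_\emptyset(Y).$$

A fixed answer is correct with probability at most $N_{H'}/2^\nu\le e^{-b\sqrt n}$, because $bH\le\nu\log2+b$. This bounds $\mathbb E\,q_\emptyset(Y)$. Some choice of the chains therefore satisfies (1). ∎

## C Lower Bounds for Bounded Width

### C.1 Setup: Rounds and Keys

Put
$$\omega=\frac1{30me^\varepsilon},\qquad J=\Big\lceil\frac R\omega\Big\rceil,\qquad L=\Big\lceil\Big(\frac{6Jm^2}\omega\Big)^2\Big\rceil,\qquad s=\Big\lceil\log_2\frac{JL}\omega\Big\rceil.$$
Then $2^s\le1152R^3m^4/\omega^6$, so the hypothesis of Theorem 3 gives $e^22^s\le e^\gamma$.

We use Appendix B.1 with $h=2/m$ and with uniformly random chains of *subsets*, whose sizes satisfy
$$N_k-N_{k-1}=(m+1)^km^{H-k}\qquad(0\le k\le H).$$
Thus $N_l\le(m+1)e^{l/m}N_0$ for all $l$. By Lemma 2(3), a sample has level $H$ with probability at most $(m+1)^2e^{-H/m}$.

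An answer has $L$ rounds. Each round consists of a *content block* $x\in\mathbb Z_m\times U$ followed by a *lock block* $z\in\{0,1\}^s$. Use a fixed binary encoding, take the largest $H$ that fits into $n$ bits, and pad with zeros. With the other parameters fixed, $H=\Theta(n)$. Invalid encodings have probability zero and are incorrect.

A *node* $w$ is a sequence of fewer than $L$ complete rounds. Independently for each node, draw chains defining distributions $p_i^w$, together with uniform keys $\kappa_{w,i}\in\{0,1\}^s$ for $i\in\mathbb Z_m$.

A round played at $w$ *opens* if its lock block equals one of the keys of $w$. A node is *closed* if none of the rounds leading to it opens. Group $i$ generates each round as follows.

- At a closed node, it draws $x\sim p_i^w$ and sets $\lambda_i=e^{-h(m-1-d_i)}\in[e^{-2},1]$, with $d_i$ as in Lemma 2. With probability $\lambda_i$ it draws $z$ uniformly. Otherwise it sets $z=\kappa_{w,i}$.
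- At any other node, it draws $(x,z)$ uniformly.

A valid answer is correct unless some round played at a closed node has content of level $H$.

**Lemma 4.** *For some $c>0$ and all large $n$, every realization is a $(\gamma,e^{-cn})$-instance.*

*Proof.* Each group errs with probability at most $L(m+1)^2e^{-H/m}$.

By Lemma 2(2), the product $p_i^w(x)\lambda_i$ does not depend on $i$. Up to a factor common to all groups, the likelihood of a round at a closed node is therefore
$$1+2^s(1/\lambda_i-1)\,\mathbf 1[z=\kappa_{w,i}]\ \in\ [1,e^22^s].$$
This equals 1 unless the round opens. After the first opening round, all groups behave identically. Hence the likelihood ratios of complete answers are at most $e^22^s\le e^\gamma$. ∎

### C.2 Every Correct Answer Implicates a Group

For a content block $x=(r,u)$ of level $k$ at node $w$, define
$$\xi_j(w,x)=\begin{cases}1&\text{if }k<H\text{ and }r+k\equiv j,\\ -\frac m{m+1}&\text{if }k\ge1\text{ and }r+k-1\equiv j,\\ 0&\text{otherwise.}\end{cases}$$
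If $k<H$, then $\sum_j\xi_j(w,x)\ge1/(m+1)$.

Let $O_j$ be the set of valid answers in which some lock block equals group $j$'s key at its node. Let $T_j$ be the set of valid answers whose $\xi_j$-scores sum to at least $L/(2m^2)$.

If a correct answer never opens, all its content blocks have level below $H$. Its scores then sum to at least $L/(m+1)$ over all groups, so it lies in some $T_j$. Consequently,
$$Y\subseteq\bigcup_j(O_j\cup T_j).\tag{3}$$

### C.3 An Absent Group Is Rarely Implicated

**Lemma 5.** *Let $P^{-j}$ be the profile with group $j$ replaced by the uniform distribution. For a mechanism of width $R$,*
$$\Pr[\mathcal M(P^{-j})\in O_j\cup T_j]\le3\omega,$$
*where the probability is also over the random instance.*

*Proof.* Let $\mathcal G$ consist of the mechanism's coins, all keys of groups other than $j$, and all chain sets with $r+l\not\equiv j$.

**Simulation.** Queries with invalid encodings have fixed replies. Any other query can be answered from $\mathcal G$ and two kinds of probes:

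- For each complete content block in the prefix, a *level probe* $(w,x)$ reveals its level.
- For each complete lock block in the prefix, a *key probe* $(w,z)$ reveals whether $z=\kappa_{w,j}$.

We make the probes from left to right and never repeat one. If the mechanism outputs a valid answer, we probe that answer too.

Abort before answering any query that raises the width to $J$. The width never decreases during a run, so Markov's inequality bounds the probability of aborting by $R/J\le\omega$. In every run, all probes lie along at most $J$ answers.

**Keys.** There are at most $JL$ key probes. Until one is positive, the run agrees with the simulation in which all key probes are answered negatively. That simulation is independent of group $j$'s keys. Hence some probe is positive with probability at most $JL2^{-s}\le\omega$. This covers $O_j$ in runs that do not abort.

**The first level probe at a node has mean score zero.** Earlier replies concern only group $j$'s keys and the chains of other nodes. Given $\mathcal G$ and those replies, the chains of the probed node thus have their law given $\mathcal G$ alone.

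For $0\le k<H$ with $r+k\equiv j$, the shells $W_{r,k+1}\setminus W_{r,k-1}$ are known and disjoint. Outside them, $\xi_j=0$. A fixed point inside such a shell has level $k$ with probability $m/(2m+1)$, and level $k+1$ otherwise. Its expected score is
$$\frac m{2m+1}-\frac{m+1}{2m+1}\cdot\frac m{m+1}=0.$$

**Backtracking.** Arrange the level probes in a tree. The parent of $(w,x)$ is the probe of the last content block of $w$, or a dummy root if $w$ is empty. This tree has at most $J$ leaves.

Call a probe a *first child* if no earlier probe has the same parent. A first child is the first level probe at its node.

Divide the tree into branches. A first child continues its parent's branch, while the root and every other probe start new branches. Each branch ends in a leaf, so there are at most $J$ branches. Number them in order of creation.

The branch of a probe, and whether it is a first child, are determined before its reply. For each branch number, the running sum of the scores of its first children is therefore a martingale. It has at most $L$ nonzero increments, each of absolute value at most 1. By Doob's $L^2$ inequality, its maximum has expectation at most $2\sqrt L$.

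The probes of the output form a path from the root, which meets each branch in an initial segment. The output's score is thus at most the sum, over branches, of 1 plus the corresponding maximum. This nonnegative quantity has expectation at most $3J\sqrt L$. By Markov's inequality, the run finishes without aborting and outputs an element of $T_j$ with probability at most
$$\frac{3J\sqrt L}{L/(2m^2)}=\frac{6Jm^2}{\sqrt L}\le\omega.$$
Adding the three bounds proves the lemma. ∎

### C.4 Proof of Theorem 3

For each realization of the instance, apply privacy to $P$, $P^{-j}$ and the set $O_j\cup T_j$. Average over the instance and sum over $j$. By (3) and Lemma 5, the average success probability is at most
$$m(3e^\varepsilon\omega+\delta)=\frac1{10}+m\delta.$$
Some realization satisfies this bound, and Lemma 4 applies to it. ∎

### C.5 Proof of Proposition 2

Keep $\omega$ and $J$, use the given $L$, and put $s=\lceil\log_2(JL/\omega)\rceil$. Omit the content blocks and set every $\lambda_i=1/2$. Call an answer correct if some round opens.

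Each group errs with probability at most $2^{-L}$. As in Lemma 4, the likelihood ratios are at most
$$1+2^s\le8RL/\omega^2=7200RLm^2e^{2\varepsilon}\le e^\gamma.$$
The rounds fit because $sL\le2\gamma L\le n$.

Now $Y=\bigcup_jO_j$. The simulation and key steps of Lemma 5 give $\Pr[\mathcal M(P^{-j})\in O_j]\le2\omega$. The argument of Appendix C.4 completes the proof. ∎

## D Proof of Corollary 1

By Theorem 1, Algorithm 1 with parameters $a,C,R'$ succeeds with probability at least $1/3$ whenever
$$e^\gamma\le CR'\quad\text{and}\quad\eta\le1/(3R').\tag{4}$$

**(a)** The upper bound follows from (2). For the lower bound, we may assume that it is positive. Take $C=1$, $a=\varepsilon/2-1/m$ and $R'=\delta e^{a(m-1)}$. Theorem 1 gives $(\varepsilon,\delta)$-DP, and (4) applies with
$$\gamma=\log R'\ge\frac{\varepsilon(m-1)}2-1-\log\frac1\delta.$$

**(b)** Part (a) and Theorem 3 give
$$\gamma^*(R)\le\min\{\varepsilon m,\ 3\log R+10\log m+6\varepsilon+30\}.$$
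For the other direction, assume $\varepsilon m\ge4$. Take $a=\varepsilon/4$ and
$$G=\min\{\log(\varepsilon mR/4),\ \varepsilon(m-2)/8\}.$$
Choose $C\in[1,\varepsilon m/4]$ and $R'\in[1,R]$ with $CR'=e^G$. Then $2a+2\log(1+C/m)\le\varepsilon$ and $R'Ce^{-a(m-1)}\le e^{-\varepsilon m/8}\le\delta$. By (4), $\gamma^*(R)\ge G$.

**(c)** Apply Theorem 2 with $b=\varepsilon$. The success probability is at most $2m^2\delta+o(1)<1/3$, even when
$$\log(1/\eta)=(h/\varepsilon-1-o(1))\,n\log2=\Omega\big(\gamma n/(\varepsilon m)\big).$$

For the upper bound, put $G=\varepsilon(m-2)/8$ and $\tau=G/(2\gamma)\le1$. Replace each $p_i$ by $\tilde p_i\propto p_i^\tau$. This transformation acts on each group separately, so it preserves neighbors.

The normalizing constants are at least 1 and lie within a factor $e^{\tau\gamma}$ of each other. The new likelihood ratios are therefore at most $e^{2\tau\gamma}=e^G$, and $\tilde p_i(\Omega\setminus Y)\le2^n\eta^\tau$.

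Run Algorithm 1 on the new profile with $a=\varepsilon/4$, $C=1$ and $R'=e^G$. By (4), it suffices that
$$\log(1/\eta)\ge\frac{2\gamma}G\,(n\log2+G+\log3).$$
For large $n$, the right side is $O(\gamma n/(\varepsilon m))$. ∎
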